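\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multi-Version Coding and Egyptian Fractions:\\
The Limiting Cost of Causal Separate Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting storage cost of the extended multi-version coding
problem for codes that are causal and encode each version separately. The
number of versions $v$ is proportional to the number $c$ of servers read, and
there are at least $(1+\delta)c$ servers for a fixed $\delta>0$. The cost is a
staircase function of $v/c$, computed by the greedy Egyptian fraction
expansion. We prove a lower bound and give a simple algorithm that meets it.
In this setting, the known bound $\frac{v}{c+v-1}$ is asymptotically tight only
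when $c/v$ tends to an integer, and replication is asymptotically optimal
exactly when the limit of $v/c$ is at least $1.69103\ldots$
\end{abstract}

\section{Introduction}

We consider the extended multi-version coding problem of Wang and
Cadambe~\cite{WC14,WC18}. A client writes $v$ versions of a message to $n$
servers, and each version reaches an arbitrary subset of them. As
in~\cite{Kh15}, the set of versions that reach a server is called its
\emph{profile}. A server knows only its own profile. Whenever the profiles of
$c$ servers have a version in common, a reader who contacts those servers must
recover their latest common version or a later one. The \emph{storage cost} is
the worst-case storage of a server, in units of one version. Replication, in
which a server keeps its latest version in full, has cost one.

Khabbazian~\cite{Kh15} proved the lower bound $\frac{v}{c+v-1}$ by counting the
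bits that the servers devote to each version. He also showed that keeping a
coded piece of the latest version achieves $1/\lceil c/v\rceil$. The two agree
when $v$ divides $c-1$. Wang and Cadambe~\cite{WC18} established the same lower
bound for arbitrary codes with long messages and $n\geq c+v-1$. They also gave a
refined code, and left open the case in which $v$ does not divide $c-1$. If
$v/c\to x$ and $1/x$ is not an integer, both codes have limiting cost
$1/\lceil 1/x\rceil$, while the lower bound tends to $x/(1+x)$. For $x$ slightly
above one, these differ by a factor of almost two. Later work has treated
correlated versions~\cite{AC17} and side information~\cite{ACLT18}. To our
knowledge, it has not narrowed this gap.

The two codes share two properties. They are \emph{separate}: different
versions are never coded together. They are also \emph{causal}~\cite{WC18}: a
server can compute its new content from its old content and the arriving
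version, whatever the order of arrival. In this work, we close the gap for all
codes with these two properties, provided that $n\geq(1+\delta)c$.

The answer is as follows. Write $\alpha\in(0,1)$ as
$\frac1{t_1}+\frac1{t_2}+\cdots$, taking at each step the largest unit fraction
that does not exceed what remains. This is the \emph{greedy expansion} of
$\alpha$, and it may be finite or infinite. A causal separate code of cost
$\alpha$ can support
\[
  \left(\frac1{t_1-1}+\frac1{t_2-1}+\cdots+o(1)\right)c
\]
versions, and no more. Table~\ref{tab} gives some of the resulting costs. In
general, neither the earlier lower bound nor the earlier codes can be kept as
they are: at $x=3/2$, for instance, both are loose.

\begin{table}[h]
\centering
\caption{Limiting storage cost when $v/c\to x$ and $n\geq(1+\delta)c$}
\label{tab}
\begin{tabular}{l|ccccc}
$x$ & $2/3$ & $3/4$ & $6/5$ & $3/2$ & $17/10$\\ \hline
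Lower bound of~\cite{Kh15,WC18} & $2/5$ & $3/7$ & $6/11$ & $3/5$ & $17/27$\\
Codes of~\cite{Kh15,WC18} & $1/2$ & $1/2$ & $1$ & $1$ & $1$\\
Optimum over causal separate codes & $10/21$ & $1/2$ & $2/3$ & $5/6$ & $1$
\end{tabular}
\end{table}

The series above is known in bin packing. Its supremum $1.69103\ldots$ is the
ratio of Next-Fit-Decreasing~\cite{BC81} and the limiting ratio of
Harmonic~\cite{LL85}. Up to its values at the jumps, the whole function appears
in the work of Csirik and Woeginger~\cite{CW02}. Lemma~\ref{lem:gamma} and the
rounding of shares to unit fractions come from that literature. Our main
contribution is the lower bound, and in particular Proposition~\ref{prop:pack}.
Its proof borrows the largest stable set of a cross-monotonic cost-sharing
scheme~\cite{MS01}, a gradual random rounding in the spirit of
R\"odl~\cite{Ro85}, and rounding with alterations~\cite{BKNS12}.

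\section{Lower Bound}

The versions $W_1,\ldots,W_v$ take values in a set of size $M\geq2$. Server $i$
with profile $S$ stores a function $X_{i,S}$ of $(W_u)_{u\in S}$. The cost is at
most $\alpha$ if every $X_{i,S}$ takes at most $M^\alpha$ values. The reader
knows the profiles and must succeed for all values of the versions. The code is
separate if $X_{i,S}=(\varphi_{i,S,u}(W_u))_{u\in S}$ for some functions
$\varphi_{i,S,u}$. It is causal if, for every $j\in S$, $X_{i,S}$ is a function
of $X_{i,S\setminus\{j\}}$ and $W_j$. We do not assume that the code is linear,
or that different servers behave alike.

For $0\leq\alpha<1$, define
\[
  \Gamma(\alpha)=\sup\left\{\sum_k\frac1{t_k-1}\ :\
  \sum_k\frac1{t_k}\leq\alpha\right\},
\]
where the supremum is over finite lists of integers $t_k\geq2$.

\begin{lemma}\label{lem:gamma}
If $\sum_k1/t_k$ is the greedy expansion of $\alpha\in(0,1)$, then
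$\Gamma(\alpha)=\sum_k1/(t_k-1)$. The function $\Gamma$ is strictly increasing
and right-continuous on $(0,1)$.
\end{lemma}
\begin{proof}
Each greedy step at least halves the remainder, so the expansion converges to
$\alpha$. Hence $\alpha\leq\Gamma(\alpha)$, and clearly
$\Gamma(\alpha)\leq2\alpha$. Concatenating lists gives
$\Gamma(\alpha+s)\geq\Gamma(\alpha)+s$, so $\Gamma$ is strictly increasing.

Let $t=\lceil1/\alpha\rceil$. A feasible list that does not contain $t$ has all
its entries at least $t+1$. Its value is therefore at most
\[
  \Bigl(1+\frac1t\Bigr)\alpha<\alpha+\frac1{t(t-1)}
  =\frac1{t-1}+\Bigl(\alpha-\frac1t\Bigr).
\]
It follows that $\Gamma(\alpha)=\frac1{t-1}+\Gamma(\alpha-\frac1t)$, and
iterating gives the formula. Finally, let $r_k$ be the remainder after $k$
steps. Increasing $\alpha$ by a small enough $s$ does not change the first $k$
denominators, so $\Gamma(\alpha+s)\leq\Gamma(\alpha)+2(r_k+s)$. Since $r_k$
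reaches or tends to zero, $\Gamma$ is right-continuous.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $0<\alpha<1$, $x>\Gamma(\alpha)$ and $\delta>0$. For all sufficiently large
$c$, no causal separate code with $v\geq xc$ and $n\geq(1+\delta)c$ has cost at
most $\alpha$. This holds for every $M\geq2$, even if the reader is allowed to
return any version.
\end{proposition}

\subsection{Reduction to a Packing Problem}

A \emph{unit allocation with budget $\Lambda$} gives each server $i$, profile
$S$ and version $u$ a \emph{share}
$y_i(S,u)\in\{0,1,\frac12,\frac13,\ldots\}$, equal to zero if $u\notin S$, such
that
\begin{equation}\label{eq:alloc}
  \sum_u y_i(S,u)\leq\Lambda,\qquad
  y_i(S,u)\geq y_i(T,u)\quad\text{whenever }u\in S\subseteq T.
\end{equation}
Given a set of servers with profiles $S_i$, the \emph{load} of version $u$ is
$\sum_i y_i(S_i,u)$. The loads of $m$ servers add up to at most $\Lambda m$.
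The next proposition says that they can be spread over slightly more than
$\Lambda m$ versions with almost no waste.

\begin{proposition}\label{prop:pack}
Let $x>\Lambda>0$ and $\eps>0$, and let $m$ be sufficiently large in terms of
these. For every unit allocation with budget $\Lambda$ on $m$ servers and
$v\geq xm$ versions, one can choose at least $(1-\eps)m$ servers, and profiles
for them, so that the profiles have a common version and every load is at most
$1+\eps$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower} from
Proposition~\ref{prop:pack}]
Suppose such a code exists. Take the versions independent and uniform. Put
$a_i(S,u)=H(\varphi_{i,S,u}(W_u))/\log M$ for $u\in S$, and $a_i(S,u)=0$
otherwise. By independence, $\sum_ua_i(S,u)\leq\alpha$. For distinct
$u,j\in S$, causality gives
\[
  I(X_{i,S};W_u)\leq I(X_{i,S\setminus\{j\}},W_j;W_u)
  =I(X_{i,S\setminus\{j\}};W_u).
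\]
Thus $a_i(S,u)$ does not increase when other versions are added to $S$.

We claim that any $c$ servers with a common version satisfy
$\sum_ia_i(S_i,u)\geq1$ for some $u$. Otherwise, for every $u$, the data they
store about $W_u$ has entropy less than $\log M$, so two values of $W_u$ give
the same data. Fix such a pair for each $u$. All choices from these pairs lead
the reader to the same output. Choosing every $W_u$ different from that output
makes the reader fail.

By Lemma~\ref{lem:gamma}, there is $\beta\in(\alpha,1)$ with
$\Lambda:=\Gamma(\beta)<x$. Write $b=(\beta/\alpha)a_i(S,u)$. Set $y_i(S,u)=0$
if $b=0$, and
\[
  y_i(S,u)=\frac1{t-1}\qquad\text{if }\ \frac1t\leq b<\frac1{t-1}.
\]
By the definition of $\Gamma$, this is a unit allocation with budget $\Lambda$.
Choose $x'\in(\Lambda,x)$, and then $\eps\in(0,1)$ with $1+\eps<\beta/\alpha$
and $1/(1-\eps)<\min\{1+\delta,x/x'\}$. For large $c$, the number
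$m=\lceil c/(1-\eps)\rceil$ satisfies $m\leq n$ and $v\geq x'm$.
Proposition~\ref{prop:pack} then gives $c$ servers with a common version and
\[
  \sum_ia_i(S_i,u)\leq\frac\alpha\beta(1+\eps)<1
\]
for every $u$. This contradicts the claim.
\end{proof}

The rest of this section proves Proposition~\ref{prop:pack}. Building the
profiles greedily, as in~\cite{Kh15}, can waste up to one share on every
version. Some waste is forced whenever shares such as $\frac12$ and $\frac13$
meet on one version, and withholding a version from a server may change all of
its other shares. We therefore first construct random profiles whose
\emph{expected} loads are at most one. We then couple them so that the large
shares on each version are equal and their number is right.

\subsection{Random Profiles}

A \emph{rule} for version $u$ is a pair $(\pi_u,\theta_u)$ of non-negative
numbers with $\pi_u\leq1$. It defines the non-increasing function
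\[
  g_u(z)=\min\{1,\ \pi_u+\theta_u/z\},\qquad 0\leq z\leq1,
\]
where $\theta_u/0$ is read as $\infty$ if $\theta_u>0$ and as $0$ otherwise.
Draw independent \emph{labels} $\xi_{i,u}$, uniform on $[0,1)$. At server $i$,
say that $u\in S$ \emph{passes in} $S$ if $\xi_{i,u}<g_u(y_i(S,u))$. By
\eqref{eq:alloc}, a version that passes in $S$ passes in every superset of $S$.
So there is a largest set all of whose members pass in it. We take this set as
the profile $S_i$.

Similarly, there is a largest set $S_i^u$ that contains $u$ and in which all
members other than $u$ pass. Call $o_{i,u}=y_i(S_i^u,u)$ the \emph{offer} of
server $i$ to version $u$. It depends neither on $\xi_{i,u}$ nor on the rule of
$u$. We have $S_i\subseteq S_i^u$, with equality if $u$ passes in $S_i^u$.
Hence $u\in S_i$ if and only if $\xi_{i,u}<g_u(o_{i,u})$, and its share is then
$o_{i,u}$. In particular,
\begin{equation}\label{eq:share}
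  \E\bigl[y_i(S_i,u)\mid\text{all labels except }\xi_{i,u}\bigr]
  =\min\{o_{i,u},\ \pi_uo_{i,u}+\theta_u\}\leq\pi_u+\theta_u .
\end{equation}

We also need to know how the rule of $u$ affects the offer to another version
$w$. Let $T^+$ be the largest set that contains $u$ and $w$ and in which all
other members pass. Let $T^-$ be the largest set that contains $w$, omits $u$,
and in which all members other than $w$ pass. Then $T^-\subseteq T^+$, and
neither set depends on $\xi_{i,u}$ or on the rule of $u$. If $u$ passes in
$T^+$, then $S_i^w=T^+$. Otherwise $S_i^w=T^-$. So for any non-decreasing
$h:[0,1]\to[0,\bar h]$,
\begin{equation}\label{eq:effect}
  \E\,h(o_{i,w})=\E\,h(y_i(T^-,w))-\E\bigl[g_u(y_i(T^+,u))\,D\bigr],
\end{equation}
where $D=h(y_i(T^-,w))-h(y_i(T^+,w))$ lies in $[0,\bar h]$. Thus
$\E\,h(o_{i,w})$ is affine in $g_u$, and it cannot decrease when $g_u$ is
lowered.

\subsection{Choice of the Rules}

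It suffices to prove Proposition~\ref{prop:pack} with $4\eps$ in place of $\eps$
in its conclusion. We may assume that $\eps<1/4$ and $(1-2\eps)x>\Lambda$. By
ignoring some versions, we may also assume that $v=\lceil xm\rceil\leq(1+x)m$.
Choose a positive integer $j_0$ such that
\begin{equation}\label{eq:j0}
  \sum_{j\geq j_0}2^{1-j/4}\leq\eps,\qquad
  \sum_{j\geq j_0}\Lambda\,2^{j+1}\exp(-2^{j/2}/5)\leq\eps .
\end{equation}
Then set
\[
  \eta=2^{-j_0},\qquad \tau=\frac{\eps\eta}{2+2x},\qquad
  \lambda=1-\frac\tau4,\qquad L=\frac{2^J}{\eps\eta\tau},
\]
where $J$ is a positive integer with $\lambda^J\leq\eps^2$. None of these
constants depends on $m$ or on the allocation.

We allow two kinds of rules, and name each version after its rule.
\begin{itemize}
\item A \emph{wide} version has a level $\ell_u\in\{1,\ldots,J\}$, with
  $\pi_u=2^{\ell_u}/(\eps\eta m)$ and
  $(1-\eps)/m\leq\theta_u\leq1/(\eps m)$. It is \emph{open} if
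  $\theta_u=1/(\eps m)$.
\item A \emph{narrow} version has $\theta_u=0$ and $0\leq\pi_u\leq L/m$. It
  belongs to $S_i$ exactly when $\xi_{i,u}<\pi_u$.
\end{itemize}
In both cases, $\pi_u+\theta_u\leq L/m$.

\begin{lemma}\label{lem:rules}
For large $m$, the rules can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] Every expected load is at most $1$. For a narrow version, it is at
  most $1-\eps$.
\item[(b)] The expected number of servers that have a share larger than $\eta$
  on some wide version is at most $\eps m$.
\item[(c)] There is a version $u_0$ that is missing from at most $\eps m$
  profiles in expectation.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\[
  V_u=\pi_u\sum_i\E\,o_{i,u},\qquad
  R_u=\begin{cases}
    \sum_i\E\min\{o_{i,u},\theta_u\}&\text{if $u$ is wide,}\\
    V_u&\text{if $u$ is narrow.}
  \end{cases}
\]
By \eqref{eq:share}, the expected load of $u$ equals $R_u$ if $u$ is narrow,
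and lies between $R_u$ and $R_u+V_u$ if $u$ is wide. Each $R_u$ has the form
$\sum_i\E\,h(o_{i,u})$ with $h$ non-decreasing and $0\leq h\leq L/m$, so
\eqref{eq:effect} applies to it. Put $\chi(R)=\max\{0,1-\eps-R\}^2$ and
\[
  \Phi=\sum_{u\text{ wide}}\lambda^{\ell_u}+\sum_{u\text{ not open}}\chi(R_u).
\]
The allowed choices of rules form a finite union of compact boxes. On each box,
every $R_u$ is continuous, so $\Phi$ is lower semicontinuous. Among the choices
that minimize $\Phi$, take one that minimizes $\sum_u(\pi_u+\theta_u)$.

First, we show that $R_u\leq1-\eps$ for every $u$. If not, lower $\theta_u$ (for
wide $u$) or $\pi_u$ (for narrow $u$) until $R_u=1-\eps$. The offers to $u$ do
not change. The new rule is allowed, because $R_u\leq m\theta_u$ for wide $u$.
By \eqref{eq:effect}, no other $R_w$ decreases. So $\Phi$ does not increase,
while $\sum_u(\pi_u+\theta_u)$ decreases. This is a contradiction.

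Next, we show that $V_u\leq\tau$ for every wide $u$. Suppose $u$ is wide, has
level $\ell$, and has $V_u>\tau$. We change its rule at random, in two steps.
\begin{enumerate}
\item With probability $\tau/2$, replace $\pi_u$ by $(1-\eps)\pi_u/V_u$.
  Otherwise, replace it by $\pi_u/2$.
\item In the first case, set $\theta_u=0$. Since the new $\pi_u$ is at most
  $L/m$, the version is now narrow, and $R_u=1-\eps$. In the second case, $u$ is
  wide of level $\ell-1$, unless $\ell=1$. If $\ell=1$, make it narrow with
  $\pi_u=\theta_u=0$.
\end{enumerate}
Write the old contribution of $u$ to $\Phi$ as $\lambda^\ell+d$, with
$d\geq0$. The new contribution is zero in the first case, and at most
$\lambda^{\ell-1}+d$ in the second. Its expected decrease is therefore at least
\[
  \lambda^\ell-(1-\tau/2)\lambda^{\ell-1}\geq\lambda^J\tau/4 .
\]

Now consider $w\neq u$, and let $\Delta_w$ be the change of $R_w$ in step~1.
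That step does not increase the mean of $\pi_u$. Since $g_u(z)$ is concave and
non-decreasing in $\pi_u$, it does not increase the mean of $g_u(z)$ either. It
also changes each $g_u(z)$ by at most $L/m$. Hence \eqref{eq:effect} gives
\[
  \E\Delta_w\geq0,\qquad|\Delta_w|\leq m(L/m)^2=L^2/m .
\]
We have $\chi(R+\Delta)\leq\chi(R)+\chi'(R)\Delta+\Delta^2$ and $\chi'\leq0$.
So in step~1, the terms of the other versions increase by at most
$vL^4/m^2=O(1/m)$ in total, in expectation. Step~2 can only lower $g_u$, so it
does not increase them. For large $m$, some outcome therefore decreases $\Phi$,
which is a contradiction.

Part (a) follows, since $\tau\leq\eps$. For (b), note that a wide version has
$\theta_u\leq\eta\pi_u$, and hence $g_u(z)\leq2\pi_u$ for $z>\eta$. The expected
number of servers in (b) is thus at most
\[
  \sum_{u\text{ wide}}2\pi_u\sum_i\Pr(o_{i,u}>\eta)
  \leq\sum_{u\text{ wide}}\frac{2V_u}{\eta}\leq\frac{2v\tau}{\eta}\leq\eps m .
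\]

For (c), compare with the choice in which all versions are open and have level
$J$. This gives $\Phi\leq\eps^2v$. If no version were open, the Cauchy--Schwarz
inequality would give $\sum_u(1-\eps-R_u)\leq\eps v$, and so
$\sum_uR_u\geq(1-2\eps)v>\Lambda m$. This is impossible, because the loads add
up to at most $\Lambda m$. Let $u_0$ be open. It can be missing from $S_i$ only
if $o_{i,u_0}>\theta_{u_0}$. The expected number of such servers is at most
$R_{u_0}/\theta_{u_0}\leq\eps m$.
\end{proof}

\subsection{Rounding}

Fix the rules of Lemma~\ref{lem:rules} and an integer
$K\geq\max\{1/\eta,L/\eps\}$. Call a share \emph{large} if it is on a narrow
version and equals $1/k$ with $k\leq K$. Call a positive share \emph{small} if
it is at most $\eta$ and not large. The only other positive shares are those in
Lemma~\ref{lem:rules}(b). The expected load of a narrow version from small
shares is at most $L/K\leq\eps$.

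A small share has \emph{class} $j\geq j_0$ if it lies in $(2^{-j-1},2^{-j}]$.
Classes $j>2\log_2m$ add at most $1/m$ to any load, so we disregard them until
the final count.

\emph{Histories.}
List the narrow versions as $u_1,\ldots,u_N$. The \emph{type} of a server at
$u_s$ is $k$ if it has a large share $1/k$ on $u_s$, and $0$ if it has no large
share there. A \emph{history} is a sequence of types at $u_1,\ldots,u_s$, for
some $0\leq s\leq N$. For a history $H$, let $P_i(H)$ be the probability that
the types of server $i$ begin with $H$. We consider only histories of positive
probability. Let $A(H)$ be the set of versions with non-zero type in $H$, and
put $\pi(H)=\prod_{u\in A(H)}\pi_u$. Call $H$ \emph{typical} for server $i$ if
\[
  P_i(H')\geq m^{-1/4}\pi(H')
\]
for every prefix $H'$ of $H$, including $H$ itself.

If two histories have the same non-zero entries in the same positions, one is a
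prefix of the other. So each pattern of non-zero entries occurs at most once
among the minimal atypical histories. The probability that the complete history
of server $i$ is atypical is therefore at most
\begin{equation}\label{eq:atyp}
  m^{-1/4}\prod_{s=1}^N(1+K\pi_{u_s})\leq m^{-1/4}e^{KL(1+x)}=o(1).
\end{equation}
The history $H$ can occur only if $\xi_{i,u}<\pi_u$ for all $u\in A(H)$, an
event of probability $\pi(H)$. Hence, if $H$ is typical and $w\notin A(H)$,
\eqref{eq:share} gives
\begin{equation}\label{eq:spread}
  \E\bigl[y_i(S_i,w)\mid H\bigr]\leq\frac{\pi(H)\,L/m}{P_i(H)}
  \leq Lm^{-3/4}=:\kappa .
\end{equation}

\emph{The coupling.}
We now generate the profiles again, in a dependent way, while preserving the
distribution of each $S_i$. Step $s$ assigns the types at $u_s$. Before this
step, server $i$ has a history $H_i$ of length $s-1$. We call the server typical
if $H_i$ is typical for it. Let $p_{i,k}$ be the conditional probability, in the
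original distribution, that its next type is $k$ given $H_i$.

In the following sums and maxima, $i$ ranges over the typical servers and $k$
over $\{1,\ldots,K\}$. If
\begin{equation}\label{eq:fail}
  \sum_{i,k}p_{i,k}/k>1-\eps/2,
\end{equation}
we declare \emph{failure}, and from then on all servers continue independently
according to their conditional distributions. Otherwise, put
\[
  r_k=\max\Bigl\{\sum_ip_{i,k}/k,\ \max_ip_{i,k}\Bigr\}.
\]
By \eqref{eq:spread}, $p_{i,k}\leq K\kappa$. So
$\sum_kr_k\leq1-\eps/2+K^2\kappa\leq1$ for large $m$. Select $k$ with
probability $r_k$, and select nothing with the remaining probability.

If $k$ is selected, the vector $(p_{i,k}/r_k)_i$ has entries in $[0,1]$ and sum
at most $k$. It is therefore a convex combination of indicator vectors of sets
of size at most $k$. Draw a set from this combination, and give type $k$ to its
members. All other typical servers get type $0$. Atypical servers draw their
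types independently from their conditional distributions.

After step $N$, each server independently draws its profile from the original
distribution conditioned on its complete history. Given the whole past, each
server received each type with the correct conditional probability. So each
$S_i$ has its original distribution, and \eqref{eq:atyp} and
Lemma~\ref{lem:rules}(b),(c) still apply.

\emph{Conditional loads.}
We follow two kinds of quantities. The first is the small share of class $j$ on
a version $w$, which we follow through all $N$ steps. The second is the large
share on a narrow version $u_r$, which we follow through the first $r-1$ steps.
Each is taken to be zero if the server has no such share. For one of these
quantities, let $Y(s)$ be the sum, over the servers that are typical after step
$s$, of its conditional expectation given the server's history. We stop $Y$ at
failure.

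Every term of $Y(s)$ lies in $[0,\kappa]$. This follows from \eqref{eq:spread},
together with the fact that a version in $A(H)$ carries no small share. An
atypical server never becomes typical again, so $Y$ is a supermartingale. Given
the past, every outcome of a step differs in at most $K$ terms from the outcome
in which all typical servers get type $0$. Hence $Y(s)$ is within $2K\kappa$ of
its conditional mean. By the Azuma--Hoeffding inequality,
\[
  \Pr\Bigl(\max_sY(s)>Y(0)+m^{-1/8}\Bigr)
  \leq\exp\Bigl(-\frac{m^{-1/4}}{8vK^2\kappa^2}\Bigr)=e^{-\Omega(m^{1/4})}.
\]
Call the run \emph{good} if none of the $O(m\log m)$ quantities has such a
deviation. The run is good with probability $1-o(1)$.

The left side of \eqref{eq:fail} is $Y(s-1)$ for the large share on $u_s$, and
its initial value is at most $1-\eps$ by Lemma~\ref{lem:rules}(a). So for large
$m$, a good run has no failure. In a good run, the large shares that the finally
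typical servers have on a narrow version all equal some $1/k$, and there are at
most $k$ of them. Their total is at most one.

\emph{Small shares.}
Condition on the histories of a good run. The profiles are now independent. For
a version $w$ and a class $j$, let $Z_{w,j}$ be the total of the class-$j$
shares on $w$ over the typical servers. Its conditional mean $\mu_{w,j}$ is the
corresponding $Y(N)$, so $\mu_{w,j}\leq1+m^{-1/8}\leq2$. Call $(w,j)$
\emph{crowded} if $Z_{w,j}>\mu_{w,j}+2^{1-j/4}$.

Fix a typical server and its profile. For $(w,j)$ to be crowded, the
contribution of the other servers must exceed its mean by at least $2^{-j/4}$.
That contribution is a sum of independent terms in $[0,2^{-j}]$, with variance
at most $2^{1-j}$. By Bernstein's inequality, the probability of this is at most
$\exp(-2^{j/2}/5)$. The fixed profile has at most $\Lambda2^{j+1}$ shares of
class $j$. By \eqref{eq:j0}, the probability that one of its small shares belongs
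to a crowded pair is at most $\eps$.

\emph{The final count.}
If the run is not good, discard all servers. Otherwise, discard every server
that is atypical, misses $u_0$, has a share larger than $\eta$ on a wide
version, or has a small share in a crowded pair. The expected number of
discarded servers is at most $3\eps m+o(m)$. So some outcome discards at most
$4\eps m$ servers, and its run is good because $4\eps<1$.

The remaining servers all have $u_0$. Summing over the classes and using
\eqref{eq:j0}, their small shares on any version exceed the original expected
load from small shares by at most $\eps+O(m^{-1/8}\log m)$. A wide version
therefore has load at most $1+\eps+o(1)$. A narrow version has load at most one
from large shares and at most $2\eps+o(1)$ from small shares. For large $m$,
every load is at most $1+4\eps$. This completes the proof of
Proposition~\ref{prop:pack}.\hfill$\square$

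\section{A Simple Matching Algorithm}

The algorithm runs the latest-version strategy of~\cite{Kh15} on several groups
of versions at once, with a different code dimension in each group.

\begin{proposition}\label{prop:upper}
Let $t_1,\ldots,t_r\geq2$ be integers with
$v\leq\sum_k\lfloor\frac{c-1}{t_k-1}\rfloor$. For every $n\geq c$, there is a
causal separate code of cost at most $\sum_k1/t_k$.
\end{proposition}
\begin{proof}
Split the versions into groups $G_1,\ldots,G_r$ with $(t_k-1)|G_k|<c$, and drop
any empty group. Encode each version in $G_k$ with an $(n,t_k)$ MDS code. Such
codes exist for all the groups when $M$ is suitably chosen. For each $k$, a
server keeps its coded symbol of the latest version it has received from $G_k$.
This costs at most $\sum_k1/t_k$. An arriving version either replaces the symbol
of its group or is ignored, so the code is causal.

Suppose the latest common version $u$ of $c$ servers lies in $G_k$. Each of
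these servers keeps a symbol of a version in $G_k$ that is no earlier than $u$.
Since $c>(t_k-1)|G_k|$, at least $t_k$ of them keep symbols of the same version,
and the reader can decode it.
\end{proof}

For instance, if $c$ is odd and $v=\frac32(c-1)$, groups of sizes $c-1$ and
$(c-1)/2$ give cost $\frac12+\frac13=\frac56$. The codes of~\cite{Kh15,WC18}
have cost one whenever $v>c$.

\section{The Limiting Storage Cost}

Let $\alpha^*(n,c,v)$ be the infimum of the storage cost over all causal
separate codes and all $M\geq2$. For $x>0$, define
\[
  f(x)=\inf\bigl(\{\alpha\in(0,1):\Gamma(\alpha)\geq x\}\cup\{1\}\bigr).
\]
For a positive integer $q$, let $\sigma_q=\sum_k1/q_k$, where $q_1=q$ and
$q_{k+1}=q_k(q_k+1)$. In particular,
\[
  \sigma_1=1+\frac12+\frac16+\frac1{42}+\frac1{1806}+\cdots=1.69103\ldots
\]

\begin{proposition}\label{prop:main}
Fix $x>0$ and $\delta>0$. If $c\to\infty$, $v/c\to x$ and $n\geq(1+\delta)c$,
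then $\alpha^*(n,c,v)\to f(x)$. Moreover:
\begin{enumerate}
\item[(a)] $f(x)\geq x/(1+x)$, with equality if and only if $1/x$ is an integer;
\item[(b)] $f(x)=1$ if and only if $x\geq\sigma_1$;
\item[(c)] for each integer $q\geq2$, $f(x)=1/q$ if and only if
  $\sigma_q\leq x\leq1/(q-1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $0<\alpha<f(x)$, then $\Gamma(\alpha)<x$. Proposition~\ref{prop:lower},
applied with any ratio strictly between $\Gamma(\alpha)$ and $x$, rules out cost
$\alpha$ for large $c$. If $f(x)<\alpha<1$, then $\Gamma(\alpha)>x$ because
$\Gamma$ is strictly increasing. So some finite list has $\sum_k1/t_k\leq\alpha$
and $\sum_k1/(t_k-1)>x$, and Proposition~\ref{prop:upper} applies for large $c$.
Replication covers the case $f(x)=1$. This proves the limit.

For (a), the greedy expansion of $\alpha$ gives
\[
  \Gamma(\alpha)=\sum_k\frac{1/t_k}{1-1/t_k}\leq\frac{\alpha}{1-\alpha},
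\]
with equality exactly when $\alpha$ is a unit fraction. If $f(x)<1$,
right-continuity gives $\Gamma(f(x))\geq x$. Hence $f(x)\geq x/(1+x)$, and
equality forces $f(x)=1/t$ and $x=1/(t-1)$ for an integer $t$. Conversely,
$\Gamma(1/t)=1/(t-1)$, so $f(1/(t-1))=1/t$.

For (b) and (c), note that $\frac1{q_k}-\frac1{q_k+1}=\frac1{q_{k+1}}$. So as
$\alpha$ increases to $1/q$, any fixed number of its initial greedy denominators
eventually equal $q_1+1,q_2+1,\ldots$. Hence $\Gamma(\alpha)$ increases strictly
to $\sigma_q$. Together with $\Gamma(1/q)=1/(q-1)$ for $q\geq2$, this proves both
statements.
\end{proof}

Part (c) gives the exact range in which keeping only a coded piece of the latest
version is asymptotically optimal among causal separate codes. For example, the
cost $\frac12$ of~\cite{Kh15} cannot be improved for $0.69103\ldots\leq x\leq1$,
and it can be improved for every smaller $x$.

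\section{Conclusion}

For causal separate codes with $n\geq(1+\delta)c$, the limiting cost of extended
multi-version coding is $f(x)$, where $x$ is the limit of $v/c$. The bound
$\frac{v}{c+v-1}$ can be improved within this class by a constant factor
whenever $1/x$ is not an integer, and replication becomes asymptotically optimal
at $x=1.69103\ldots$ The algorithm is valid for all $n\geq c$, so $f(x)$ is also
an upper bound on the limiting cost of unrestricted codes. Our lower bound does
not cover codes that mix versions, non-causal codes, or the case $n=c$. We do
not know whether a cost below $f(x)$ is possible in any of these settings.

\begin{thebibliography}{99}

\bibitem{WC14}
Z.~Wang and V.~R. Cadambe, ``On multi-version coding for distributed storage,''
in \emph{Proc. 52nd Allerton Conf. on Communication, Control, and Computing},
2014.

\bibitem{WC18}
Z.~Wang and V.~R. Cadambe, ``Multi-version coding---an information-theoretic
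perspective of consistent distributed storage,'' \emph{IEEE Trans. Inf. Theory},
vol.~64, no.~6, 2018. arXiv:1506.00684.

\bibitem{Kh15}
M.~Khabbazian, ``Multi-version coding,'' arXiv:1503.06479, 2015.

\bibitem{AC17}
R.~E. Ali and V.~R. Cadambe, ``Harnessing correlations in distributed
erasure-coded key-value stores,'' arXiv:1708.06042, 2017.

\bibitem{ACLT18}
R.~E. Ali, V.~R. Cadambe, J.~Llorca, and A.~M. Tulino, ``Fundamental limits of
erasure-coded key-value stores with side information,'' arXiv:1805.04337, 2018.

\bibitem{BC81}
B.~S. Baker and E.~G. Coffman, Jr., ``A tight asymptotic bound for
next-fit-decreasing bin-packing,'' \emph{SIAM J. Algebraic Discrete Methods},
vol.~2, pp.~147--152, 1981.

\bibitem{LL85}
C.~C. Lee and D.~T. Lee, ``A simple on-line bin-packing algorithm,''
\emph{J. ACM}, vol.~32, pp.~562--572, 1985.

\bibitem{CW02}
J.~Csirik and G.~J. Woeginger, ``Resource augmentation for online bounded space
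bin packing,'' \emph{J. Algorithms}, vol.~44, pp.~308--320, 2002.

\bibitem{MS01}
H.~Moulin and S.~Shenker, ``Strategyproof sharing of submodular costs: budget
balance versus efficiency,'' \emph{Economic Theory}, vol.~18, pp.~511--533, 2001.

\bibitem{Ro85}
V.~R\"odl, ``On a packing and covering problem,'' \emph{European J. Combin.},
vol.~6, pp.~69--78, 1985.

\bibitem{BKNS12}
N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan, ``Solving packing integer
programs via randomized rounding with alterations,'' \emph{Theory of Computing},
vol.~8, pp.~533--565, 2012.

\end{thebibliography}

\end{document}
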